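# Retrofit Rollout: Size-Independent Stability Margins and a Topological Obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a given decentralized controller can be installed in a large linear network one location at a time, with a stability margin that does not deteriorate as the network grows. The network is assumed to be stable, with known uniform bounds, before and after the complete installation. Partial installations may be unstable.

We first show that such a rollout exists on every graph if temporary controllers may exchange control signals with nearby nodes. Each operator computes a finite list of controllers from the model of a bounded neighborhood. It may advance through the list asynchronously as long as it stays within one stage of its neighbors.

We then forbid communication between controllers, while allowing each to manage a subsystem of bounded diameter and to read nearby sensors. On chains and rings a rollout still exists. For translation-invariant networks on periodic planar lattices, it exists at arbitrarily large sizes if and only if a Chern number vanishes at every blocking zero in the closed right half-plane. Otherwise, every rollout by linear time-invariant controllers of radius $r$ on the $n\times n$ lattice passes through a stage with margin $O(r/n)$, whatever the controller orders. An explicit network exhibits this obstruction with a unit static gain as the target.

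## 1 Introduction

Large engineered networks are seldom rebuilt at once. In a power grid or a vehicle fleet, new controllers arrive site by site, and old and new equipment must operate together for a long time. Design methods for spatially distributed systems, such as [1–3], certify the finished network. The partly converted networks that precede it can be unstable even when the initial and final networks are both stable.

Retrofit control, introduced by Ishizaki, Sadamoto, Imura, Sandberg and Johansson [4], avoids this difficulty by restricting the controller. An output rectifier removes the influence of the other subsystems from the local measurement, so that operators can install controllers independently. The restriction is unavoidable if stability is all that is known about the rest of the network. For a stable subsystem, a linear controller is safe in every admissible environment only if it leaves the transfer matrix between the interconnection signals unchanged [5]. Approximate environment models improve the tuning but give the same class of controllers [6]. The scalable development envisaged in [4] therefore excludes controllers whose purpose is to change how subsystems interact.

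Gradual modification has also been studied through expanding construction [7], plug-and-play control [8, 9], and transfer between distributed realizations [10]. A related literature examines the connectivity of stabilizing controllers for a fixed plant [11, 12]. Connectivity alone does not settle the present question, because the margin along a connecting path may vanish as the network grows.

Against this background, we study *rollouts*: sequences of local changes that lead from the preexisting network to a prescribed decentralized controller. Assuming uniform stability at the two ends, we prove the following.

1. If nearby controllers may temporarily exchange control signals, a rollout with size-independent margin exists for heterogeneous networks on arbitrary graphs. It is designed from local models and executed asynchronously (Theorem 2.1).
2. Without communication between subsystem controllers, such a rollout exists on chains and rings (Corollary 3.1). It also exists on translation-invariant periodic lattices of any dimension that have no unstable blocking zero, for side lengths divisible by a fixed integer (Theorem 3.1).
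3. On translation-invariant planar lattices, one integer at each unstable blocking zero gives a necessary and sufficient condition (Theorem 3.1). If one of these integers is nonzero, a fixed margin requires a radius proportional to the width of the network.

The arguments draw on several known ideas. Interpolation of Youla parameters is a standard way to change a controller [8], and spatial decay of inverses goes back at least to [13]. Blocking zeros govern strong stabilization [14], and topological obstructions to the simultaneous stabilization of multidimensional plants appear in [15]. Our integer has the form of the winding number of driven quantum lattices [16]. We extend it to inhomogeneous networks by the twisted boundary conditions of [17]. The sufficiency proof uses general position as in stable rank theory [18], together with the K-groups of the torus [19, 20]. To our knowledge, neither the rollout theorems nor the role of these invariants in decentralized control has been reported before.

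The hypotheses differ from those of retrofit control. We require the finished network to be stable, and we require a bound that measures the stability of both ends. In exchange, the target need not have any rectifying structure.

Section 2 treats rollout with communication, and Section 3 removes the communication. Section 4 gives examples, and Section 5 concludes.

**Notation.** We write $\Omega$ for the closed right half-plane together with $\infty$, $\mathbb T=\mathbb R/2\pi\mathbb Z$, and $\mathrm i=\sqrt{-1}$. A stable matrix is a real rational matrix without poles in $\Omega$. The symbol $\|\cdot\|$ denotes the spectral norm, and for a stable matrix its supremum over $\Omega$. A matrix whose blocks are indexed by the nodes of a graph has *range* $r$ if its $(p,q)$ block vanishes whenever $\operatorname{dist}(p,q)>r$.

## 2 Fundamentals of Rollout

### 2.1 Problem Formulation

Consider the network

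$$\dot x=Ax+Bu,\qquad y=Cx,$$

where $x,u,y$ are partitioned among the nodes of a finite graph. Existing controllers are included in $A$. Put

$$G=C(sI-A)^{-1}B,\qquad P=\begin{bmatrix}I\\-G\end{bmatrix}.$$

An additional controller is described by a stable matrix $R=[D\ \ N]$ through the equation

$$Du=Ny .$$

The operator of node $p$ implements the $p$th block row. An off-diagonal block of $D$ means that one node receives the control signal of another.

The controller is *stabilizing* if

$$V:=RP=D-NG$$

has a stable inverse. This is the coprime factor test for internal stability [21]. If $y_0$ is the output that disturbances would produce with $u=0$, then $u=Qy_0$, where $Q=V^{-1}N$. We define the *fragility*

$$\kappa(R)=\|R\|\,\|V^{-1}\| .$$

Its reciprocal is a stability margin. Stability survives every stable perturbation of $G$ of norm less than $1/\kappa$, and every stable perturbation of $R$ of relative norm less than $1/(\kappa\|P\|)$.

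The preexisting network corresponds to $R^0=[I\ \ 0]$. The *target* is $R^*=[D^*\ \ N^*]$, where $D^*,N^*$ are block diagonal over the nodes and $D^*(\infty)=I$. Every proper decentralized controller, stable or not, has such a description. We write $V^*$ and $Q^*$ for the associated matrices.

**Assumption 2.1.** The operators know a number $\beta\ge1$ with the following properties.

- **(i)** The matrices $A,B,C$ have range one and norm at most $\beta$. The matrix $A$ is Hurwitz and $\|(sI-A)^{-1}\|\le\beta$.
- **(ii)** Each local block of $R^*$ has a Hurwitz realization whose matrices and resolvent have norm at most $\beta$.
- **(iii)** The target is stabilizing and $\|(V^*)^{-1}\|\le\beta$.

A *rollout of radius $r$*, where $r\ge1$, is a finite sequence of stabilizing controllers of range $r$ that starts at $R^0$ and ends at $R^*$. Consecutive controllers may differ only in the rows belonging to a set of nodes of diameter at most $r$. The fragility of a rollout is the largest fragility of its members.

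**Problem 2.1.** Under Assumption 2.1, find a rollout such that

- **(A)** its radius and fragility are bounded in terms of $\beta$ alone, and
- **(B)** each block row is designed from the model of a neighborhood whose radius is bounded in terms of $\beta$ alone.

### 2.2 Solution via Spatial Interpolation

In this subsection, $\gamma$ denotes a quantity bounded by a universal polynomial in $\beta$. Its value may change between occurrences. We begin with a local expansion of the resolvent.

**Lemma 2.1.** Let $\mathsf A$ be Hurwitz, and let $\alpha\ge1$ bound both $\|\mathsf A\|$ and $\|(sI-\mathsf A)^{-1}\|$. With $a=8\alpha^3$,

$$(sI-\mathsf A)^{-1}=\sum_{j\ge0}\frac{(\mathsf A+aI)^j}{(s+a)^{j+1}},\qquad s\in\Omega, \tag{1}$$

and the $j$th term has norm at most $2\alpha\,(1-1/(32\alpha^4))^{j}$.

*Proof.* By Neumann series, the resolvent exists and has norm at most $2\alpha$ if $|s|\ge2\alpha$ or $\operatorname{Re}s\ge-1/(2\alpha)$. Every other $s$ satisfies

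$$|s+a|^2\le a^2-a/\alpha+4\alpha^2<\bigl(a-1/(4\alpha)\bigr)^2 .$$

Cauchy's formula on the circle $|s+a|=a-1/(4\alpha)$ therefore gives

$$\|(\mathsf A+aI)^j\|\le2\alpha\bigl(a-1/(4\alpha)\bigr)^{j+1}.$$

Since $|s+a|\ge a$ on $\Omega$, the claim follows. $\square$

Next we join $R^0$ to $R^*$ by an explicit path. For $t\in[0,1]$ define

$$V_t(s)=V^*\!\Bigl(s+\frac{1-t}{t}\Bigr),\qquad R_t=V_t\bigl[(1-t)R^0+t\,(V^*)^{-1}R^*\bigr], \tag{2}$$

where $V_0=V^*(\infty)=I$. Then $R_0=R^0$, $R_1=R^*$ and $R_tP=V_t$.

**Lemma 2.2.** Under Assumption 2.1,

$$\|R_t\|\le\gamma,\qquad \|V_t^{-1}\|\le\gamma,\qquad \|R_t-R_{t'}\|\le\gamma|t-t'| .$$

For every $\delta\in(0,1/2]$ there are a positive integer $\rho\le\gamma\log(1/\delta)$ and stable matrices $\hat R_t$ and $Y_t$ of range $\rho$ such that

$$\|\hat R_t-R_t\|\le\delta,\qquad \|Y_t-V_t^{-1}\|\le\delta,\qquad \hat R_0=R^0,\qquad \hat R_1=R^* .$$

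The $D$-part of $\hat R_t$ equals $I$ at infinity. The $p$th block row of $\hat R_t$ is determined by $\beta,\delta,t$ and the network and target data within distance $\rho$ of $p$.

*Proof.* Series connection gives $V^*=I+\mathsf C\Psi\mathsf B$ with $\Psi=(sI-\mathsf A)^{-1}$. Here $\mathsf A,\mathsf B,\mathsf C$ have range one, and they and $\Psi$ have norm at most $\gamma$.

For $\tau\ge0$ and $s\in\Omega$ we have $\|\Psi(s+\tau)\|\le\gamma/(1+\tau)$. Hence the derivative of $V^*(s+\tau)$ in $\tau$ has norm at most $\gamma/(1+\tau)^2$. For $\tau=(1-t)/t$ we have $|d\tau/dt|=(1+\tau)^2$, which proves the Lipschitz bound. The other two bounds are immediate.

The inverse of $V^*$ has state matrix $\mathsf A-\mathsf B\mathsf C$, of range two. Its resolvent is $\Psi-\Psi\mathsf B(V^*)^{-1}\mathsf C\Psi$, which is stable and has norm at most $\gamma$. Thus Lemma 2.1 applies to both $V^*$ and $(V^*)^{-1}$.

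Truncate the two series after $\gamma\log(1/\delta)$ terms. Substitute the truncations into (2) to obtain $\hat R_t$ for $t<1$, and put $\hat R_1=R^*$. Let $Y_t$ be the truncation of $(V^*)^{-1}$ evaluated at $s+(1-t)/t$. Both truncations equal $I$ at infinity. Their block rows are sums over walks of length at most $\gamma\log(1/\delta)$, which gives the assertions on range and local dependence. $\square$

We shall place different nodes at different points of this path. Call an assignment $p\mapsto h_p\in\{0,\dots,w\}$ *admissible* if $|h_p-h_q|\le1$ for adjacent nodes. Let $\chi_j$ be the coordinate projection onto the nodes with $h_p=j$.

**Lemma 2.3.** If $h$ is admissible and $X$ has range $\rho$, then

$$\|X\|\le(2\rho+1)^{1/2}\max_j\|\chi_jX\| .$$

*Proof.* Put $\bar\chi_j=\sum_{|j'-j|\le\rho}\chi_{j'}$. Then $\chi_jX=\chi_jX\bar\chi_j$, and $\sum_j\|\bar\chi_jv\|^2\le(2\rho+1)\|v\|^2$ for every vector $v$. Summing $\|\chi_jXv\|^2$ over $j$ proves the claim. $\square$

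These lemmas lead to a solution of Problem 2.1.

**Theorem 2.1.** There is an absolute constant $c$ with the following property. Let Assumption 2.1 hold, and let $\varepsilon\in(0,1/2]$. Then there are integers

$$r\le c\beta^c\log(1/\varepsilon),\qquad w\le c\beta^c\varepsilon^{-2},$$

and for each node $p$ a list of block rows $R_p(0),\dots,R_p(w)$, such that the following hold.

- **(a)** The first row belongs to $R^0$ and the last to $R^*$. Each row has range $r$ and is determined by $\beta$, $\varepsilon$ and the data within distance $r$ of $p$.
- **(b)** For every admissible $h$, the controller $R$ with rows $R_p(h_p)$ is stabilizing, has $D(\infty)=I$, and satisfies

$$\kappa(R)\le c\beta^c\log(1/\varepsilon),\qquad \bigl\|Q-\operatorname{diag}(h_p/w)\,Q^*\bigr\|\le\varepsilon . \tag{3}$$

*Proof.* Let $R_p(j)$ be the $p$th block row of $\hat R_{j/w}$ and put $r=\rho$, with $\delta$ and $w$ to be chosen. Lemma 2.2 gives (a) and $D(\infty)=I$.

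Fix an admissible $h$ and put $\Lambda=\operatorname{diag}(h_p/w)$. Define

$$Y=\sum_j\chi_jY_{j/w},\qquad T=(I-\Lambda)R^0+\Lambda(V^*)^{-1}R^* .$$

Then $TP=I$. Let $\hat T$ be obtained from $T$ by replacing $(V^*)^{-1}$ with $Y_1$. It has range $\rho$, and $\|\hat T-T\|\le\gamma\delta$.

For $t=j/w$,

$$\chi_j(YR-\hat T)=\chi_jY_t\,\bar\chi_j(R-\hat R_t)+\chi_j(Y_t\hat R_t-\hat T).$$

The matrix $\bar\chi_j(R-\hat R_t)$ consists of at most $2\rho+1$ groups of rows, each of norm at most $2\delta+\gamma\rho/w$. The second term has norm at most $\gamma\delta$, because $\chi_jT=\chi_jV_t^{-1}R_t$. Since $YR-\hat T$ has range $2\rho$, Lemma 2.3 gives

$$\eta:=\|YR-T\|\le\gamma\rho\,(\delta+\rho/w).$$

Now $YV=I+(YR-T)P$. If $\eta\|P\|\le1/2$, the square matrix $V$ is invertible throughout $\Omega$, and $\|V^{-1}\|\le2\|Y\|$. Lemma 2.3 bounds $\|Y\|$ and $\|R\|$ by $\gamma\rho^{1/2}$, so $\kappa(R)\le\gamma\rho$. Moreover,

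$$V^{-1}R-T=(YV)^{-1}(YR-T)(I-PT)$$

has norm at most $\gamma\eta$, and its second block column is $Q-\Lambda Q^*$.

It remains to take $\delta=(\varepsilon/\gamma_1)^2$ and $w=\lceil\gamma_1\rho^2/\varepsilon\rceil$, where $\gamma_1$ is a sufficiently large polynomial in $\beta$. $\square$

The resulting protocol has one rule: a node must remain within one stage of its neighbors. For instance, moving the nodes to stage 1 one by one, then to stage 2, and so on, is a rollout. No bound depends on the number of nodes or the shape of the graph.

### 2.3 Several Remarks

#### 2.3.1 Partial Deployment

For a set $\mathcal S$ of nodes, the assignment $h_p=\max\{0,\,w-\operatorname{dist}(p,\mathcal S)\}$ is admissible. Hence any region can run the exact target indefinitely while distant nodes remain untouched. Temporary controllers are needed only in a layer of width $w$ around the region.

#### 2.3.2 Relation to the Output Rectifier

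The bracket in (2) represents the law $u=tQ^*(y-Gu)$, in which a simulated response is subtracted from the measurement, as in [4]. The factor $V_t$ does not change this law when all nodes use the same $t$. Its purpose is to deform the equations of the law until, at $t=1$, they no longer couple different nodes. This is what allows the communication to be removed locally.

#### 2.3.3 Switching Transients

The estimates concern each intermediate network as a time-invariant system. They do not address the initialization of controller states at a change.

## 3 Rollout without Communication between Controllers

### 3.1 Problem Formulation

As in [4], decentralized control means that subcontrollers do not communicate with one another. We call a rollout of radius $r$ *decentralized* if, for each member, $D$ is block diagonal over a partition of the nodes into subsystems of diameter at most $r$. Each subsystem then has its own controller, which drives its own actuators and reads sensors within distance $r$. The partition may change during the rollout. The controllers may be unstable and of any order.

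**Problem 3.1.** Determine when there are decentralized rollouts whose radius and fragility are independent of the network size.

In one spatial dimension, the answer follows from Section 2.

**Corollary 3.1.** If the graph is a chain or a ring and Assumption 2.1 holds, there is a decentralized rollout whose radius and fragility are bounded by a polynomial in $\beta$.

*Proof.* Take $\varepsilon=1/2$ in Theorem 2.1 and fix a node $p_0$. For $j=0,1,\dots$, consider

$$h_p=\min\{w,\max\{0,\,j-\operatorname{dist}(p,p_0)\}\}.$$

Pass from $j$ to $j+1$ by raising nodes in increasing order of their current stage. This preserves admissibility. The nodes at intermediate stages always lie in at most two arcs of $w$ nodes, and only their rows have off-diagonal blocks in $D$. Take the $r$-neighborhoods of these arcs as subsystems, merging them if they meet, and take each remaining node as a subsystem. $\square$

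In the plane, the layer around a converted region is long and this argument fails. To determine what happens, we consider the lattices $(\mathbb Z/n\mathbb Z)^d$ with the maximum-norm distance.

**Assumption 3.1.** The following data are independent of $n$.

- **(i)** The matrices $A,B,C$ are convolutions with real, finitely supported kernels. The Fourier symbol $A(k)$ is Hurwitz for all $k\in\mathbb T^d$, and the symbol $G(s,k)$ is not identically zero.
- **(ii)** The target is the same at every node, and $V^*(s,k)=D^*(s)-N^*(s)G(s,k)$ is invertible on $\Omega\times\mathbb T^d$.

After all nodes within the range of the kernels are joined, Assumption 2.1 holds with $\beta$ independent of $n$. Thus a rollout with communication is always available.

A finite point $z\in\Omega$ is an *unstable blocking zero* if $G(z,k)=0$ for every $k$. There are finitely many. For example, $z=0$ is one if all measurements pass through washout filters, as is usual when added controllers must not shift the operating point.

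### 3.2 Solution

For a smooth map $U:\mathbb T^3\to GL_m(\mathbb C)$, define

$$\deg U=\frac1{24\pi^2}\int_{\mathbb T^3}\operatorname{tr}(U^{-1}dU)^3 .$$

This is an integer and a homotopy invariant, so it extends to continuous maps. It is additive under products. It vanishes if $U$ is independent of one coordinate.

Let $d=2$ and let $z$ be an unstable blocking zero. Choose a path $s(t)$, $t\in[0,1]$, from $z$ to $\infty$ in $\Omega$, and a path $L(t)$ of invertible complex matrices from $D^*(z)$ to $D^*(\infty)$. The matrix $L(t)^{-1}V^*(s(t),k)$ equals $I$ at $t=0$ and $t=1$, so it defines a map on $\mathbb T^3$. We call

$$\nu_z=\deg\bigl(L(t)^{-1}V^*(s(t),k)\bigr) \tag{4}$$

the *Chern number* of the target at $z$. It is independent of $s(\cdot)$ because $\Omega$ is simply connected. It is independent of $L$ because two choices differ by a loop that does not depend on $k$.

We shall also group nodes into cubic *cells* of side $\ell$. An $\ell$-periodic operator $X$ on $\mathbb Z^d$ with summable kernel has the cell symbol

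$$X[\theta]_{pq}=\sum_{j\in\mathbb Z^d}X_{p,\,q+\ell j}\,e^{\mathrm i\theta\cdot j},\qquad p,q\in\{0,\dots,\ell-1\}^d .$$

This symbol is multiplicative. It is independent of $\theta$ exactly when $X$ is block diagonal over the cells. If $X$ is translation invariant, then $X[\theta]$ is unitarily equivalent to the direct sum of $X(k)$ over the $\ell^d$ solutions of $\ell k=\theta$.

**Lemma 3.1.** For $d=2$, passing from a symbol $U(t,k)$ to its cell symbol does not change the degree.

*Proof.* Up to a universal sign, $\deg U$ is the integral of the second Chern character form of the bundle over $\mathbb T^3\times\mathbb T$ glued by $U$. The cell symbol glues the direct image of this bundle under the covering $k\mapsto\ell k$. The form of the direct image is the sum of the forms on the sheets, so the integrals agree. $\square$

We first show that a local change cannot alter (4) unless the margin is small.

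**Lemma 3.2.** Let Assumption 3.1 hold with $d=2$, and suppose that $\nu_z\ne0$ for some $z$. There is $c_G>0$, depending only on $G$, such that every decentralized rollout of radius $r$ and fragility $\kappa$ satisfies $\kappa r\ge c_Gn$.

*Proof.* Suppose that $\kappa r<c_Gn$, with $c_G$ small. Since $\kappa\ge1/\|P\|$, we may assume $n\ge13r$.

*Step 1: Twisting the boundary.* Regard matrices of range less than $n/2$ as $n$-periodic operators on $\mathbb Z^2$, and regard $G$ as the operator with symbol $G(s,k)$. Use cells of side $n$ and put

$$X^\varphi=\operatorname{diag}(e^{-\mathrm i\varphi\cdot p})\,X[n\varphi]\operatorname{diag}(e^{\mathrm i\varphi\cdot p}).$$

This multiplies the coefficient of each link with displacement $j$ by $e^{\mathrm i\varphi\cdot j}$. At $\varphi=0$ it gives the original finite matrix. The values $|\varphi|_\infty\le\pi/n$ cover all $\theta=n\varphi\in\mathbb T^2$.

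For a member $R$ of the rollout, $R^\varphi$ is a trigonometric polynomial of degree at most $r$ in each variable. Its norm equals $\|R\|$ on $(2\pi/n)\mathbb Z^2$. Bernstein's inequality gives

$$\sup_\varphi\|R^\varphi\|\le\|R\|+\frac{2\pi r}{n}\sup_\varphi\|R^\varphi\| ,$$

so the supremum is at most $2\|R\|$. The same inequality then gives $\|R^\varphi-R\|\le4\pi r\|R\|/n$ for $|\varphi|_\infty\le\pi/n$.

The symbol of $G$ is bounded and Lipschitz in $k$, uniformly on $\Omega$. For small $c_G$ it follows that

$$\|V^{-1}SV^\varphi-I\|\le\tfrac12\qquad\text{whenever }|\varphi|_\infty\le\frac{\pi}{n},\quad \|S-I\|\le\frac{6\pi r}{n}. \tag{5}$$

In particular, $V[\theta]$ is invertible on $\Omega\times\mathbb T^2$.

*Step 2: An index for inhomogeneous controllers.* Call a partition *small* if its parts have diameter less than $n/3$. Each part then lifts isometrically to $\mathbb Z^2$. Consequently, every matrix $L$ that is block diagonal over the partition satisfies $L[\theta]=\Gamma_\theta L\Gamma_\theta^{-1}$, where $\Gamma_\theta$ is diagonal, periodic in $\theta$, and independent of $L$.

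Suppose that $D$ is block diagonal over a small partition and that $V[\theta]$ is invertible on $\Omega\times\mathbb T^2$. At $s=z$ and $s=\infty$ we have $V[\theta]=D[\theta]$. Choose a path $L(t)$ of invertible complex matrices from $D(z)$ to $D(\infty)$, block diagonal over the partition, and set

$$\nu(R)=\deg\bigl(L(t)[\theta]^{-1}\,V(s(t))[\theta]\bigr).$$

Two choices of $L$ differ by the conjugate under $\Gamma_\theta$ of a loop independent of $\theta$, which has degree zero. The partition is also immaterial, since $L$ can be chosen for the finest partition over which $D$ is block diagonal.

The index is constant along continuous families with a common small partition, because $L$ can then be chosen continuously. Clearly $\nu(R^0)=0$. By Lemma 3.1, $\nu(R^*)=\nu_z$.

*Step 3: Invariance under a local change.* Let $R,R'$ be consecutive members. Let $\mathcal E$ be the union of all parts of the finest partitions of $D$ and $D'$ that contain a changed row. Its diameter is at most $3r$. Links between unchanged nodes are common to $D$ and $D'$, so neither matrix links $\mathcal E$ to its complement. Thus $\mathcal E$ and the remaining parts form a small partition for both.

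The rows of $V'V^{-1}$ outside $\mathcal E$ are those of $I$, so its $(\mathcal E,\mathcal E)$ block is invertible. Let $Z$ equal the inverse of this block on $\mathcal E$ and the identity elsewhere. Put $R''=ZR'$ and $V''=ZV'$. Absorbing $Z$ into $L$ shows that $\nu(R'')=\nu(R')$. By construction, the columns of $V^{-1}-(V'')^{-1}$ indexed by $\mathcal E$ vanish.

For $\lambda\in[0,1]$, consider $(1-\lambda)R+\lambda R''$, which has range at most $4r$. Fix $p_0\in\mathcal E$ and an isometric lift of $\mathcal E$. Let $S$ be diagonal, with entries $e^{\mathrm i\varphi\cdot(p-p_0)}$ on $\mathcal E$ and ones elsewhere. Then $SZ^\varphi=ZS$, and $S$ satisfies the bound in (5).

The matrix $S(V^\varphi-(V'')^\varphi)$ has nonzero rows only in $\mathcal E$. It is therefore annihilated by $V^{-1}-(V'')^{-1}$, and expansion gives

$$
\begin{aligned}
&\bigl[(1-\lambda)V^{-1}+\lambda(V'')^{-1}\bigr]\,S\,\bigl[(1-\lambda)V^\varphi+\lambda(V'')^\varphi\bigr]\\
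&\qquad=(1-\lambda)\,V^{-1}SV^\varphi+\lambda\,(V')^{-1}S(V')^\varphi .
\end{aligned}
$$

By (5), the right side is within $1/2$ of $I$. The index is thus defined along the whole segment, and $\nu(R)=\nu(R')$. Applying this to every step gives $\nu_z=0$, a contradiction. $\square$

For the converse, we construct a continuous path of periodic decentralized controllers.

Use the variable $\zeta=1/(1+s)$, which maps $\Omega$ onto $|\zeta-\frac12|\le\frac12$ and sends $\infty$ to $0$. Choose a slightly larger closed concentric disk $\mathbb D$ such that $G$, $R^*$ and $(V^*)^{-1}$ are holomorphic near $\mathbb D$ and no further blocking zero is included. Write

$$G=b\,G_0 ,$$

where the real polynomial $b(\zeta)$ collects, with multiplicity, the points of $\mathbb D$ at which $G$ vanishes for all $k$. Its roots are $0$ and the images of the unstable blocking zeros. For every $\zeta\in\mathbb D$, the function $G_0(\zeta,\cdot)$ is not identically zero.

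Let $\mathcal A$ be the real Banach algebra of continuous functions on $\mathbb D\times\mathbb T^d$ that are holomorphic in the interior of $\mathbb D$ and satisfy $f(\bar\zeta,-k)=\overline{f(\zeta,k)}$. Real polynomials in $\zeta$ and $e^{\pm\mathrm ik_j}$ are dense in $\mathcal A$. By Gelfand theory, a matrix over $\mathcal A$ with full row or column rank everywhere has a right or left inverse over $\mathcal A$. Along a continuous path, this inverse can be chosen continuously by a partition of unity.

For a root $z$ of $b$, let $\mathcal B_z=C(\mathbb T^d,\mathbb C)$ if $z$ is not real. If $z$ is real, let $\mathcal B_z$ be the real subalgebra defined by $f(-k)=\overline{f(k)}$. We use three standard facts.

- **(F1)** The map $GL_m(\mathcal A)\to GL_m(\mathcal A/b\mathcal A)$ is a Serre fibration, as for every surjection of unital Banach algebras. Evaluation at the roots of $b$, one from each conjugate pair, has nilpotent kernel on $\mathcal A/b\mathcal A$. It gives a homotopy equivalence from the latter group to $\prod_zGL_m(\mathcal B_z)$.
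- **(F2)** For $m'\ge m\ge d+3$, the map $\pi_1GL_m(\mathcal B_z)\to\pi_1GL_{m'}(\mathcal B_z)$ is injective. Indeed, the real and complex pairs $(GL_{m'},GL_m)$ are $(m-1)$-connected. A null-homotopy has a domain of dimension $d+2$, so it can be compressed cell by cell, respecting conjugation when $z$ is real.
- **(F3)** Let $d=2$. For nonreal $z$, the group $\pi_1GL_\infty(\mathcal B_z)$ is $\mathbb Z^2$, detected by the winding of the determinant along the loop and by the degree. For real $z$, it is $\mathbb Z\oplus(\mathbb Z/2)^3$. In that case the kernel of the degree is the torsion subgroup, which is generated by loops depending on at most one of $k_1,k_2$.

Fact (F3) follows from $\pi_1GL_\infty=K_2$ and the natural splitting $K_j(\mathcal B\otimes C^*(\mathbb Z))\cong K_j(\mathcal B)\oplus K_{j-1}(\mathcal B)$, applied twice [19, 20].

**Lemma 3.3.** Let Assumption 3.1 hold. Suppose that there is no unstable blocking zero, or that $d=2$ and all Chern numbers vanish. After passing to cells of sufficiently large even side, the following hold.

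- **(a)** The rank of $G_0$ is at least $2(d+3)$ everywhere.
- **(b)** For every root $z\neq0$ of $b$, the path $\tau\mapsto V^*(\tau z,\cdot)$, $\tau\in[0,1]$, is homotopic in $GL(\mathcal B_z)$, with fixed endpoints, to a piecewise linear path $L_z$ independent of $k$. Moreover, $L_{\bar z}=\overline{L_z}$.

*Proof.* For each $\zeta$, the matrix $G_0(\zeta,\cdot)$ is a nonzero trigonometric polynomial divided by a nonvanishing scalar. Its degree in each variable is at most some $q_0$ independent of $\zeta$. By induction on $d$, it is nonzero at no fewer than $(\ell-2q_0)^d$ points of any product grid with $\ell>2q_0$ values per coordinate. The direct sum description of the cell symbol gives (a).

For (b), only the case $d=2$ needs proof. If $z$ is not real, choose $L_z$ from $I$ to $D^*(z)$ so that the loop $L_z(\tau)^{-1}V^*(\tau z,\cdot)$ has zero determinant winding. Its degree is zero by hypothesis, so it is stably trivial by (F3). Use the conjugate path at $\bar z$.

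If $z$ is real, then $V^*(\tau z,0)$ is a real invertible path from $I$ to $D^*(z)$. Hence $L_z$ can be chosen real, and (F3) shows that the loop represents a torsion class. In cells of side $\ell$, a loop depending on one spatial frequency becomes a direct sum of $\ell$ copies of a loop of the same type. For even $\ell$ this is stably trivial.

Passing to cells preserves stable null-homotopies. For large cells, (F2) turns them into actual null-homotopies. $\square$

**Lemma 3.4.** Under the hypotheses of Lemma 3.3, and with the same cells, there is a continuous path $[D\ \ N]$ over $\mathcal A$ from $R^0$ to $R^*$ along which $D$ is independent of $k$ and $D-NG$ is invertible.

*Proof.* We continue to write $k$ for the frequency of the cell symbols. Let $m$ be the number of inputs per cell, and put $m_0=d+3$. We prescribe the first $m-m_0$ rows of the controller and use the last $m_0$ rows to maintain stability.

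*Step 1: Choosing the first rows.* Add Lagrange interpolation polynomials in $\zeta$ to $(1-t)I+tD^*$ to obtain a piecewise linear path $D_t$, real and independent of $k$, such that

$$D_0=I,\qquad D_1=D^*,\qquad D_t(0)=I,\qquad D_t(z)=L_z(t)$$

at all nonzero roots $z$ of $b$. For constant real $(m-m_0)\times m$ matrices $T,F$, put

$$M_t=T(D_t-tN^*G)+bF .$$

We claim that, for almost all $(T,F)$,

$$M_t\ \text{has full row rank},\qquad \begin{bmatrix}G_0\\M_t\end{bmatrix}\ \text{has full column rank} \tag{6}$$

at every $(\zeta,k,t)\in\mathbb D\times\mathbb T^d\times[0,1]$.

Fix such a point and allow $T,F$ to be complex. The linear map $(T,F)\mapsto M_t$ is onto: use $F$ if $b(\zeta)\ne0$, and use $T$ otherwise. Failure of the first condition has codimension $m_0+1$. Failure of the second means that $M_t$ is not injective on $\ker G_0$, whose dimension is at most $m-2m_0$. This has codimension at least $m_0+1$.

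The real points of these complex varieties have real codimension at least $m_0+1=d+4$. All data are semialgebraic, and $(\zeta,k,t)$ ranges over a set of dimension $d+3$. The claim follows.

Choose such a pair close to $([I\ \ 0],0)$. Let $J_t$ and $N_2^*$ be the last $m_0$ rows of $D_t$ and $N^*$, and put

$$\tilde D_t=\begin{bmatrix}TD_t+bF\\J_t\end{bmatrix},\qquad \tilde N=\begin{bmatrix}TN^*\\N_2^*\end{bmatrix},\qquad \tilde V=\tilde D_1-\tilde NG .$$

The controllers $[\tilde D_0\ \ 0]$ and $[\tilde D_1\ \ \tilde N]$ are close to $R^0$ and $R^*$, and are joined to them by segments of the required kind. It suffices to connect these two controllers.

*Step 2: Completing the first rows.* The matrix $\tilde D_t$ is invertible modulo $b$. By Hermite interpolation, choose a piecewise continuous $\Theta^0_t$ over $\mathcal A$ with

$$\tilde D_t\Theta^0_t\equiv\frac{d}{dt}\tilde D_t\pmod b .$$

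With a continuous right inverse $M_t^+$ of $M_t$, put

$$\Theta_t=\Theta^0_t+M_t^+(\dot M_t-M_t\Theta^0_t).$$

The matrix $M_t$ agrees modulo $b$ with the first rows of $\tilde D_t$. Hence $\Theta_t\equiv\Theta_t^0\pmod b$, while $M_t\Theta_t=\dot M_t$.

Solve $\dot U_t=U_t\Theta_t$ with $U_0=\tilde D_0$. The solution is invertible. Uniqueness for linear differential equations, over $\mathcal A$ and over $\mathcal A/b\mathcal A$, shows that

$$U_t\ \text{has first rows }M_t,\qquad U_t\equiv\tilde D_t\pmod b . \tag{7}$$

*Step 3: Reaching the correct endpoint.* By (7),

$$X:=U_1\tilde V^{-1}=\begin{bmatrix}I&0\\Y&W\end{bmatrix}\equiv I\pmod b,$$

where $W$ has size $m_0$.

Fix a root $z\ne0$ of $b$ and consider the square $(t,\tau)\mapsto U_t(\tau z,\cdot)$. It shows that the path $U_1(\tau z,\cdot)$ is homotopic, with fixed endpoints, to the concatenation of the other three sides. These are $\tilde D_t(0)$, $\tilde D_0(\tau z)$ and $\tilde D_t(z)$, which are uniformly close to $I$, $I$ and $L_z(t)$. The path $\tilde V(\tau z,\cdot)$ is uniformly close to $V^*(\tau z,\cdot)$.

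If $(T,F)$ is close enough to $([I\ \ 0],0)$, Lemma 3.3(b) therefore shows that the loop $X(\tau z,\cdot)$ is contractible. Scaling $Y$ to zero and using (F2), we find that $W(\tau z,\cdot)$ is contractible in $GL_{m_0}(\mathcal B_z)$. At the root $0$ the corresponding loop is constant.

Now $\tau\mapsto W(\tau\zeta,k)$ is a path from $I$ to $W$ in $GL_{m_0}(\mathcal A)$. Its image modulo $b$ is a contractible loop. By (F1), $W$ is joined to $I$ through invertible matrices congruent to $I$ modulo $b$. Hence $X$ is joined to $I$ through invertible matrices of the same block form and congruence.

Multiplying this last path by $\tilde V$ extends $U_t$ to $t\in[0,2]$, with $U_2=\tilde V$. Property (7) persists if $M_t$, $J_t$ and $\tilde D_t$ are held constant for $t\ge1$.

*Step 4: Realizing the last rows by feedback.* Let $H_t$ denote the last $m_0$ rows of $U_t$. By (7), $(J_t-H_t)/b$ is a continuous path over $\mathcal A$. By (6), the equation

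$$(J_t-H_t)/b=N_{2,t}\,G_0+\Xi_tM_t$$

has a continuous solution $(N_{2,t},\Xi_t)$. The pairs $(0,0)$ and $(N_2^*,0)$ solve it at $t=0$ and $t=2$. We can arrange these endpoint values by interpolating between them and correcting the residual with the continuous left inverse. Then

$$\tilde D_t-\begin{bmatrix}\min(t,1)\,TN^*\\N_{2,t}\end{bmatrix}G=\begin{bmatrix}I&0\\b\,\Xi_t&I\end{bmatrix}U_t$$

is invertible. This is the required path. $\square$

We can now state the solution of Problem 3.1 for lattices.

**Theorem 3.1.** Let Assumption 3.1 hold.

- **(a)** Suppose that there is no unstable blocking zero, or that $d=2$ and $\nu_z=0$ at every such zero. Then there are $\ell,r,\kappa$ such that, for every multiple $n$ of $\ell$, a decentralized rollout of radius $r$ and fragility at most $\kappa$ exists. The number of changes per subsystem is bounded independently of $n$.
- **(b)** Suppose that $d=2$ and $\nu_z\ne0$ for some $z$. Then, for every $n$, each decentralized rollout of radius $r$ has fragility at least $c_Gn/r$.

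In particular, on planar lattices, decentralized rollouts of bounded radius and fragility exist for arbitrarily large $n$ if and only if all Chern numbers vanish.

*Proof.* Part (b) is Lemma 3.2.

For (a), sample the compact path of Lemma 3.4 finely. Approximate the interior samples by real polynomials in $\zeta$ and $e^{\pm\mathrm ik_j}$, keeping $D$ independent of $k$. This gives finitely many stable, finite-range matrices

$$R^{(0)}=R^0,\quad R^{(1)},\quad\dots,\quad R^{(w)}=R^*,$$

whose $D$-parts are block diagonal over the cells. For a constant $c_0$, we can arrange that

$$\|R^{(j)}\|\le c_0,\qquad \|(R^{(j)}P)^{-1}\|\le c_0,\qquad \|R^{(j+1)}-R^{(j)}\|\le\frac1{2c_0\|P\|}.$$

The norms here are suprema over $\Omega\times\mathbb T^d$, so they bound the norms on every lattice with $\ell\mid n$.

Pass from $R^{(j)}$ to $R^{(j+1)}$ one cell at a time. Each intermediate controller has the form $R^{(j)}+\chi(R^{(j+1)}-R^{(j)})$ for a coordinate projection $\chi$. By the Neumann series, it is stabilizing and satisfies $\|V^{-1}\|\le2c_0$. Its norm is at most $2c_0$, so its fragility is at most $4c_0^2$. $\square$

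The obstruction in (b) concerns an actual closed-loop gain. Lemma 3.2 does not use the normalization $D^*(\infty)=I$, so each subsystem controller may be written in normalized left coprime factors. Then $\|R\|$ is bounded in terms of $r$, and $\|V^{-1}\|$ is the gain to $u$ from errors at the inputs and outputs of the individual controllers. For fixed $r$, the largest such gain along a rollout grows at least linearly in $n$.

The theorem also explains why the controllers of [4] never meet the obstruction. Output rectification makes $N^*G$ block diagonal. Thus $V^*$ is independent of $k$, and (4) vanishes.

## 4 Examples

### 4.1 A Ring of Oscillators

Let each node of a ring have two complex states, that is, four real states, all measured and actuated:

$$\dot a_p=-a_p+2b_{p-1}+u_p^a,\qquad \dot b_p=(-1+8\mathrm i)\,b_p+2a_{p+1}+u_p^b .$$

Apply $(u_p^a,u_p^b)=8\mathrm i\,g_p(a_p,b_p)$, where $g_p=0$ initially and $g_p=1$ is the target. The closed loop splits into the pairs $(b_p,a_{p+1})$. The real parts of their eigenvalues are

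$$-1\pm\operatorname{Re}\sqrt{4-16(1+g_p-g_{p+1})^2}.$$

Both uniform networks are stable. However, installing the target on any nonempty proper subset creates an edge with $g_p=0$ and $g_{p+1}=1$, and hence an eigenvalue with real part $1$.

The three stages $g_p\in\{0,\frac12,1\}$ remove the difficulty. If neighbors differ by at most one stage, all real parts equal $-1$. This illustrates the protocol of Theorem 2.1 in a case where static stages suffice.

### 4.2 An Obstructed Planar Network

Let $\mu(k)=1+\cos k_1+\cos k_2$ and

$$\Sigma(k)=\begin{bmatrix}\mathrm i\sin k_2&\mathrm i\sin k_1+\mu\\ \mathrm i\sin k_1-\mu&-\mathrm i\sin k_2\end{bmatrix},\qquad \Phi=I+3\Sigma .$$

The matrix $\Sigma$ is the symbol of a real skew-symmetric nearest-neighbor coupling, a form of the two-band model in [22]. Its eigenvalues are $\pm\mathrm i\lambda$, where

$$\lambda^2=1+2(1+\cos k_1)(1+\cos k_2)\in[1,9].$$

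Define a network with two inputs and two outputs per node by

$$G(s,k)=I-\frac{(sI+\Phi)^4(sI+\Phi^4)^{-1}}{(s+1)^3}.$$

The eigenvalues of $\Phi$ have arguments $\pm\vartheta$, with $\vartheta=\arctan3\lambda\in(3\pi/8,\pi/2)$. Hence the eigenvalues of both $\Phi$ and $\Phi^4$ have positive real parts. A series connection of four first-order factors gives a real, finite-range, Hurwitz realization with eight states per node.

Take the target $u_p=y_p$. Then $V^*=I-G$ has a stable inverse, so Assumption 3.1 holds. Moreover, $G(0,k)=0$.

As $s$ decreases from $\infty$ to $0$ along the real axis, the arguments of the two eigenvalues of $V^*$ change by

$$\pm\bigl(4\vartheta-(4\vartheta-2\pi)\bigr)=\pm2\pi .$$

Interpolating their logarithms deforms this loop, up to orientation, into

$$(t,k)\mapsto I\cos t+\frac{\Sigma(k)}{\lambda(k)}\sin t\ \in SU(2),\qquad t\in\mathbb T .$$

The map $k\mapsto(\sin k_1,\sin k_2,\mu)/\lambda$ has degree $\pm1$, since $(0,0,-1)$ has the single regular preimage $(\pi,\pi)$. The two half-periods in $t$ contribute with the same sign. Therefore $\nu_0=\pm2$.

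By Theorem 3.1(b), this unit gain cannot be installed by a decentralized rollout of bounded radius and margin as $n$ grows. By Theorem 2.1, it can be installed once temporary controllers exchange their control signals.

The zero at the origin is the only unstable blocking zero. Indeed, such a zero must satisfy $(s+a)^4=(s+1)^3(s+a^4)$ for infinitely many $a$, and the coefficient of $a^3$ forces $s=0$. If $G(s,k)$ is replaced by $G(s+\sigma,k)$ with any $\sigma>0$, Theorem 3.1(a) applies, with constants depending on $\sigma$.

## 5 Concluding Remarks

Under uniform stability bounds at the two ends, any decentralized controller can be installed in a linear network through locally designed, asynchronous changes with a size-independent margin. The construction uses temporary communication between nearby controllers. This communication can be confined to subsystems of bounded size on chains and rings. On translation-invariant planar lattices, it can be so confined at arbitrarily large sizes exactly when the Chern numbers at the unstable blocking zeros vanish.

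Several questions remain open. The constants in Theorem 3.1(a) come from compactness and are not explicit. We have not classified decentralized rollouts for heterogeneous planar networks, or for lattices of dimension three or more with unstable blocking zeros. The lower bound concerns linear time-invariant intermediate controllers, and it is not known whether time-varying or nonlinear ones can avoid it.
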